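# Quadratic Maximization and the Inertia of Sign Patterns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the semidefinite relaxation for maximizing a positive semidefinite quadratic form under convex constraints on the squared variables. Its worst-case ratio is $2/\pi=0.63661\ldots$. Zhang obtained the ratios $1$ and $0.87856\ldots$ when the off-diagonal signs of the form agree with those of a positive, respectively negative, semidefinite matrix of rank one. We determine how far such an improvement extends. Let the signs agree with those of a symmetric matrix without zero entries that has at most $r$ positive and $s$ negative eigenvalues. Then the worst-case ratio exceeds $2/\pi$ if and only if $r=0$ or $r+s\le2$. In all other cases it is $\mathcal{NP}$-hard to beat $2/\pi$ by a constant, assuming the Unique Games Conjecture. For $r=0$ the ratio is $2/\pi+1/(12s^2)+O(s^{-5/2})$. We also show that $2/\pi$ can be improved when the negative entries form a bipartite graph, but not when they form a 3-colourable graph.

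**Key words:** Quadratic programming, semidefinite relaxation, sign rank, Grothendieck inequality, hardness of approximation.

**AMS subject classification:** 90C20, 90C22, 68Q17.

## 1 Introduction

After the work of Goemans and Williamson [9] on the maximum-cut problem, Nesterov [17] showed that semidefinite relaxation approximates the maximum of any positive semidefinite form $x^TQx$ within a factor $2/\pi$, under arbitrary convex constraints on the squared variables. This constant is best possible already on the cube, by an example that goes back to Grothendieck; see [1]. Khot and Naor [15] proved a matching hardness result under the Unique Games Conjecture, and Briët, Regev and Saket [4] removed that assumption.

Better ratios therefore require structure. They are known when the size or rank of $Q$ is bounded [3, 8], and for certain cones of matrices [7]. Zhang [21] showed that the *signs* of the entries can suffice. If some $\sigma\in\{-1,+1\}^n$ satisfies $q_{ij}\sigma_i\sigma_j\ge0$ for all $i\ne j$, the relaxation is exact. If the reverse inequalities hold, the ratio is $0.87856\ldots$, which is sharp by [6]. Data-dependent refinements were given by Xu and Zhang [20].

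Zhang's two conditions say that $Q$ follows the sign pattern of a matrix of rank one. In this paper we allow any inertia, and decide for each one whether $2/\pi$ can be improved. To our knowledge, only the rank-one cases were settled before. The two conditions turn out to behave very differently. The one that gives exactness retains a small advantage at rank two and none at rank three. The one that gives $0.87856\ldots$ retains an advantage at every rank.

The classification is stated in Section 2. Sections 3 and 4 construct the examples with ratio $2/\pi$, Section 5 treats the remaining cases, and Section 6 proves hardness.

We use the following notation. The all-one vector is $e$, the identity is $\mathrm{Id}$, and $x^2$ is the componentwise square of $x$. We write $X\circ Y$ for the entrywise product, $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, and $|Q|_1=\sum_{i,j}|q_{ij}|$. A correlation matrix is a positive semidefinite matrix with unit diagonal. Throughout, $\mu=\sqrt{2/\pi}$.

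## 2 The type of a sign pattern

For $Q\succeq0$ and a closed convex set $\mathcal F\subseteq\Re^n$, consider

$$(QP)\qquad \text{maximize } x^TQx\quad\text{subject to } x^2\in\mathcal F,$$

$$(R)\qquad \text{maximize } \langle Q,Z\rangle\quad\text{subject to } \operatorname{diag}(Z)\in\mathcal F,\ Z\succeq0.$$

We assume that the optimal values $v(QP)$ and $v(R)$ are attained and positive.

**Definition 2.1** *A symmetric matrix $Q$ has* type $(r,s)$, *where $r+s\ge1$, if there is a symmetric matrix $S$ without zero entries, with at most $r$ positive and at most $s$ negative eigenvalues, such that $q_{ij}S_{ij}\ge0$ for all $i\neq j$. We call $S$ a* witness.

Let $\rho(r,s)$ be the infimum of $v(QP)/v(R)$ over all $n$, all $\mathcal F$, and all $Q\succeq0$ of type $(r,s)$. Nesterov's bound says that $\rho(r,s)\ge2/\pi$. The types $(1,0)$ and $(0,1)$ are the almost OD-nonnegative and almost OD-nonpositive matrices of [21]. Thus $\rho(1,0)=1$ and $\rho(0,1)=0.87856\ldots$.

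**Theorem 2.1** *We have $\rho(r,s)>2/\pi$ if and only if $r=0$ or $r+s\le2$. More precisely:*

*(a) If $r\ge1$ and $r+s\ge3$, then $\rho(r,s)=2/\pi$.*

*(b) $0.6369<\rho(2,0)<0.6766$, and $\rho(1,1)>0.6369$.*

*(c) For $s\ge1$,*
$$\frac2\pi+\frac1{12s^2}-\frac{\pi}{480s^4}\ \le\ \rho(0,s)\ \le\ \frac2\pi+\frac1{12s^2}+O(s^{-5/2}).$$

It is enough to consider $\mathcal F=\{e\}$, in which case we denote the two values by $\operatorname{opt}(Q)$ and $\operatorname{sdp}(Q)$. Indeed, write an optimal solution of $(R)$ as $DXD$, with $D$ nonnegative diagonal and $X$ a correlation matrix. Then $DQD$ has the same witness as $Q$, and
$$v(QP)\ge\operatorname{opt}(DQD),\qquad v(R)\le\operatorname{sdp}(DQD).$$

By convexity, $\operatorname{opt}(Q)$ is also the maximum of $x^TQx$ over $[-1,1]^n$. Changing the signs of some variables preserves both values and the type.

## 3 Imposing a sign pattern

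In this section we show that a matrix can be given a small type, at little cost, by making many copies of each variable.

We say that $Q$ has *$k$ nonnegative groups* if its indices can be split into $k$ groups so that $q_{ij}\ge0$ for distinct $i,j$ in the same group. Entries between groups are unrestricted. Equivalently, the graph of negative entries is $k$-colourable. *Nonpositive groups* are defined in the same way.

**Theorem 3.1** *Let $Q\succeq0$ and $\epsilon>0$. There is a matrix $Q'\succeq0$ with*
$$\operatorname{opt}(Q)\le\operatorname{opt}(Q')\le\operatorname{opt}(Q)+2\epsilon|Q|_1,\qquad \operatorname{sdp}(Q')\ge\operatorname{sdp}(Q),\tag{3.1}$$
*which has any prescribed one of the following types:*

*(i) $(1,2)$ or $(2,1)$;*

*(ii) $(k,0)$ if $Q$ has $k$ nonnegative groups, and $(0,k)$ if $Q$ has $k$ nonpositive groups.*

*For fixed $\epsilon$ and $k$, the matrix $Q'$ and a witness can be computed in polynomial time from a rational $Q$ and its groups.*

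The underlying fact, that sign patterns of low rank can have small discrepancy, is familiar from communication complexity; see [10]. Here we must also preserve semidefiniteness and both optimal values, and we begin with a lemma for this purpose.

Let $p$ be a random probability vector on a finite set $\Omega$. Put $W=E[pp^T]$, and let $\Pi$ be the diagonal matrix with diagonal $E[p]$. Call a matrix $H$ *$\epsilon$-small* if
$$|y^THz|\le\frac\epsilon2\,(y^T\Pi y+z^T\Pi z)\quad\text{for all }y,z.$$

**Lemma 3.1** *Let $H^{ij}=(H^{ji})^T$ be $\epsilon$-small for all $i\ne j$, and let $w_i=\sum_{j\ne i}|q_{ij}|$. Define a block matrix by*
$$Q'_{ij}=q_{ij}W+|q_{ij}|H^{ij}\quad(i\ne j),\qquad Q'_{ii}=(q_{ii}+\epsilon w_i)\Pi .$$
*Then $Q'\succeq0$ and (3.1) holds.*

**Proof.** Write
$$Q'=Q\otimes W+\operatorname{Diag}(q_{ii})\otimes(\Pi-W)+\Delta .$$
Jensen's inequality gives $\Pi\succeq W$, and smallness gives $0\preceq\Delta\preceq2\epsilon\operatorname{Diag}(w_i)\otimes\Pi$. Hence $Q'\succeq Q\otimes W\succeq0$. Since $e^TWe=1$, giving all copies of a variable the same sign, or the same unit vector, proves the two lower bounds in (3.1).

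Now take a sign vector with blocks $x_i\in\{-1,+1\}^\Omega$, and put $z_i=p^Tx_i\in[-1,1]$. As $x_i^T\Pi x_i=1$, the first two terms of $Q'$ contribute
$$E\Big[\sum_{i\ne j}q_{ij}z_iz_j\Big]+\operatorname{tr}Q .$$
This is the expected value of $\sigma^TQ\sigma$ when, given $p$, the signs $\sigma_i$ are independent with means $z_i$. It is therefore at most $\operatorname{opt}(Q)$. The term $\Delta$ contributes at most $2\epsilon|Q|_1$. $\square$

**Proof of Theorem 3.1:**

(i) Let $\Omega$ consist of the half-open dyadic subintervals of $[0,1)$ of lengths $2^{-1},\dots,2^{-L}$. Let $p$ be uniform on the $L$ intervals containing a uniformly random point. Then $W_{IJ}=|I\cap J|/L^2$ and $\Pi_{II}=|I|/L$.

Let $I'$ be the other half of the dyadic parent of $I$, and put $d_I=1_{I'}-1_I$. Define
$$H_{IJ}=H_{JI}=L^{-2}\int_J d_I\qquad\text{for }|J|\le|I|.$$
This is consistent when $|I|=|J|$. If $I$ and $J$ are nested or equal, then $H_{IJ}=-W_{IJ}$. If they are disjoint, then $H_{IJ}\ge0=W_{IJ}$.

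To see that $H$ is small, fix $y\in\Re^\Omega$ and put
$$F_\ell=\sum_{|I|=2^{-\ell}}y_I1_I,\qquad G_\ell=\sum_{|I|=2^{-\ell}}y_Id_I .$$
The $G_\ell$ are combinations of Haar functions of different scales, so they are orthogonal in $L^2[0,1]$. Also $\|G_\ell\|\le2\|F_\ell\|$ and $\sum_\ell\|F_\ell\|^2=L\,y^T\Pi y$. Therefore
$$|y^THy|=\frac1{L^2}\Big|\sum_\ell\Big\langle G_\ell+2\sum_{j<\ell}G_j,\,F_\ell\Big\rangle\Big|
\le\frac{4\sqrt{L\,y^T\Pi y}}{L^2}\sum_\ell\|F_\ell\|\le\frac4{\sqrt L}\,y^T\Pi y .$$
By polarization, $H$ is $\epsilon$-small once $L\ge16/\epsilon^2$.

Apply Lemma 3.1 with all $H^{ij}=H$. An off-diagonal entry of $Q'$ in position $((i,I),(j,J))$ is nonpositive if $I$ and $J$ intersect, and nonnegative otherwise. Let $c_I$ be the midpoint of $I$ and $\delta_I=|I|/2$, and put
$$S_{(i,I),(j,J)}=(c_I-c_J)^2-\delta_I^2-\delta_J^2 .$$
This is at most $-2\delta_I\delta_J$ for nested or equal intervals, and at least $2\delta_I\delta_J$ for disjoint ones. With $b_I=c_I^2-\delta_I^2$ we have
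$$S=\tfrac12(b+e)(b+e)^T-\tfrac12(b-e)(b-e)^T-2cc^T .$$
So $S$ is a witness of type $(1,2)$. Using $-H$ and $-S$ instead gives type $(2,1)$.

(ii) Let $\Omega=\{1,\dots,m\}$ with $m=2^L$. Choose $\ell$ uniformly in $\{1,\dots,L\}$, choose a dyadic block of length $2^\ell$ uniformly, and let $p$ be uniform on that block. Then $\Pi=\mathrm{Id}/m$. Moreover,
$$0\le W_{ab}\le\frac1{Lm}\sum_{\ell:\,2^\ell\ge|a-b|+1}2^{-\ell}\le|H_{ab}|,\qquad\text{where } H_{ab}=\frac{2}{Lm\,(a-b+\frac12)} .$$
By Hilbert's inequality, the matrix $[1/(a-b+\frac12)]$ has norm at most $\pi$. Indeed, it is a Toeplitz matrix whose symbol has constant modulus $\pi$. Hence $H$ is $\epsilon$-small once $L\ge2\pi/\epsilon$.

Let $g(i)\in\{1,\dots,k\}$ be the group of $i$, and suppose that the groups are nonnegative. Take $H^{ij}=H$ if $g(i)<g(j)$, and $H^{ij}=0$ if $g(i)=g(j)$. In the first case the entry of $Q'$ in position $((i,a),(j,b))$ is zero or has the sign of $a-b+\frac12$. In the second case it is nonnegative.

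Let $u_{i,a}\in\Re^k$ have entry $1$ in position $g(i)$, entry $\eta(a+\frac12)$ in all later positions, and entry $-\eta a$ in all earlier ones. As $\eta\to0$,
$$u_{i,a}^Tu_{j,b}=\begin{cases}1+O(\eta^2),& g(i)=g(j),\\ \eta\,(a-b+\frac12)+O(\eta^2),& g(i)<g(j),\end{cases}$$
with constants depending only on $k$ and $m$. For small $\eta>0$, the Gram matrix of these vectors is a witness of type $(k,0)$. For nonpositive groups, negate both $H$ and the Gram matrix.

In both constructions $|\Omega|$ depends only on $\epsilon$, and all parameters can be chosen rational. $\square$

## 4 Three nonnegative groups

With one nonnegative group the relaxation is exact. We now show that with three it is as weak as for arbitrary positive semidefinite matrices.

**Theorem 4.1** *For every $\delta>0$ there is a matrix $Q\succeq0$ with three nonnegative groups such that $\operatorname{opt}(Q)\le2/\pi$ and $\operatorname{sdp}(Q)\ge1-\delta$.*

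We work in $L^2$ of the standard Gaussian measure on $\Re^d$. Let $P_l$ be the projection onto the Hermite polynomials of degree $l$, and let $T_t=\sum_lt^lP_l$ for $|t|\le1$. Recall that $\langle f,T_tg\rangle=E[f(x)g(y)]$, where $x$ and $y$ are $t$-correlated standard Gaussian vectors.

Let $B=\sum b_lP_l$ and $C=\sum c_lP_l$ have bounded nonnegative coefficients, with $b_1=c_1=0$. For functions $f_1,\dots,f_k$ with average $\bar f$, define
$$V(f_1,\dots,f_k)=\|P_1\bar f\|^2+\frac1k\sum_j\langle f_j,Bf_j\rangle+\frac1k\sum_j\langle f_j-\bar f,\,C(f_j-\bar f)\rangle.\tag{4.1}$$

The first term is the classical example with ratio $2/\pi$. The other two will correct its signs inside each group without increasing its maximum. Perturbation by further Hermite projections, combined with a stability estimate, was used for a different purpose by Heilman [11] and by Jones and Malavolta [12], who bounded the Grothendieck constant.

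**Lemma 4.1** *Suppose that $V\le\beta$ for all $d$ and all $f_j:\Re^d\to[-1,1]$. Put $N=P_1+kB+(k-1)C$, and let $0<t<1$. For every $\delta>0$ there is a matrix $Q\succeq0$ with $\operatorname{opt}(Q)\le\beta$ and $\operatorname{sdp}(Q)\ge1-\delta$. It has $k$ nonnegative groups if $N=T_t/t$, and $k$ nonpositive groups if $N=(\mathrm{Id}-T_{-t})/(1+t)$.*

**Proof.** Choose a finite partition of $\Re^d$ and a unit vector $w(x)$, constant on each cell, with $w(x)^Tx\ge(1-\eta)\|x\|$. Let $Q$ be the matrix of $V$ on functions that are constant on cells. The values of $f_j$ form the $j$-th group. Clearly $Q\succeq0$ and $\operatorname{opt}(Q)\le\beta$.

If only $f_j$ is nonzero, then $V=k^{-2}\langle f_j,Nf_j\rangle$. So the entry for distinct cells $U,U'$ in one group is $k^{-2}\langle1_U,N1_{U'}\rangle$, which has the stated sign.

Using the vectors $w$ in every group gives
$$\operatorname{sdp}(Q)\ge\sum_{i=1}^d\|P_1w_i\|^2\ge\sum_{i=1}^d(E[w_ix_i])^2\ge(1-\eta)^2\,\frac{(E\|x\|)^2}d .$$
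The last expression tends to $1$ as $d\to\infty$ and $\eta\to0$. $\square$

**Lemma 4.2** *Let $f:\Re^d\to[-1,1]$, $h=f-\operatorname{sign}(x_1)$ and $0\le t<1$. Then*
$$\langle h,T_th\rangle\le\frac{2\mu}{\sqrt{1-t^2}}\,\big(\mu-E[fx_1]\big).$$

**Proof.** We have $|h|\le2$ and $h(x)x_1\le0$. In particular, $E|hx_1|=\mu-E[fx_1]$, and $h(x)h(y)\le0$ whenever $x_1y_1<0$. Since $x$ and $y$ are exchangeable,
$$E[h(x)h(y)]\le2E\big[\,2|h(x)|\,1\{y_1\text{ lies between }0\text{ and }x_1\}\big].$$
Given $x$, the density of $y_1$ is at most $\mu/(2\sqrt{1-t^2})$. So the right-hand side is at most $2\mu E|hx_1|/\sqrt{1-t^2}$. $\square$

**Proof of Theorem 4.1:**

Take $k=3$, $t=2/3$, and
$$B=\frac13\sum_{l\text{ even}}t^{l-1}P_l,\qquad C=\frac12\sum_{l\ge3\text{ odd}}t^{l-1}P_l.\tag{4.2}$$
Then $N=T_t/t$. By Lemma 4.1 it suffices to prove that
$$V(f_1,f_2,f_3)\le\mu^2\quad\text{for all }f_j:\Re^d\to[-1,1].\tag{4.3}$$

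The eigenvalue of $B+C$ in degree $l$ is $\frac12(\frac23)^l$ for even $l$, zero for $l=1$, and $\frac34(\frac23)^l$ for odd $l\ge3$. Since $(7/6)^3>3/2$,
$$B+C\preceq\tfrac12(\mathrm{Id}-P_1)\qquad\text{and}\qquad B+C\preceq\tfrac12T_{7/9}.\tag{4.4}$$

After a rotation, $P_1\bar f=mx_1$ with $0\le m\le\mu$. The last term of (4.1) is a variance, so it does not decrease if $\bar f$ is replaced there by any other function.

Suppose first that $m\le3\mu/5$, and make the replacement by $0$. The first inequality in (4.4), together with $\frac13\sum_j\|P_1f_j\|^2\ge m^2$, gives
$$V\le m^2+\tfrac12(1-m^2)\le\tfrac12+\tfrac9{50}\mu^2<\mu^2 ,$$
because $\mu^2>25/41$.

Suppose next that $m\ge3\mu/5$, and make the replacement by $\operatorname{sign}(x_1)$. This function is odd, so $B$ annihilates it. With $h_j=f_j-\operatorname{sign}(x_1)$, the second inequality in (4.4) and Lemma 4.2 give
$$V\le m^2+\frac13\sum_j\langle h_j,(B+C)h_j\rangle\le m^2+\frac9{\sqrt{32}}\,\mu(\mu-m).$$
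Since $9\mu/\sqrt{32}<8\mu/5\le\mu+m$, we obtain $V\le\mu^2$. $\square$

**Proof of Theorem 2.1(a):** Apply Theorem 3.1 to the matrix of Theorem 4.1. Letting $\epsilon\to0$ and then $\delta\to0$ gives
$$\rho(3,0)=\rho(2,1)=\rho(1,2)=2/\pi .$$
Every pair $(r,s)$ with $r\ge1$ and $r+s\ge3$ is componentwise at least one of these three. $\square$

## 5 Types with a better ratio

We now prove parts (b) and (c) of Theorem 2.1. For the lower bounds, scale $Q\succeq0$ so that $\operatorname{sdp}(Q)=\langle Q,X\rangle=1$, where $X$ is an optimal correlation matrix. Let $\xi$ be a centred Gaussian vector with covariance $X$.

Two standard facts will be used. First, if a bounded function $f$ is applied componentwise, then
$$E[f(\xi)^TQf(\xi)]\ge c^2,\qquad c=E[\xi_1f(\xi_1)].\tag{5.1}$$
This holds because $f(\xi_i)-c\xi_i$ is orthogonal to every $\xi_j$; the argument is due to Rietz, see [1]. Second, if $M\succeq0$ has nonpositive off-diagonal entries, then
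$$M\preceq2\operatorname{Diag}(M_{ii}),\tag{5.2}$$
because $y^TMy+|y|^TM|y|\le2\sum_iM_{ii}y_i^2$.

The first lemma uses the truncated linear rounding of Feige and Langberg [5].

**Lemma 5.1** *If $\operatorname{tr}Q\ge\tau$, where $0<\tau\le1$, then $\operatorname{opt}(Q)\ge\frac2\pi+\frac{\tau^2}3-\frac{\pi\tau^4}{30}$.*

**Proof.** Put $\theta=\tau/\mu$, and let $f(x)$ be $x/\theta$ truncated to $[-1,1]$. Given $\xi$, choose independent signs with means $f(\xi_i)$. By (5.1), the expected objective value is at least $c^2+\tau(1-E[f(\xi_1)^2])$. Integration by parts and the bound $\exp(-x^2/2)\ge1-x^2/2$ give
$$c=\frac{\Pr\{|\xi_1|\le\theta\}}{\theta}\ge\mu\Big(1-\frac{\theta^2}6\Big),\qquad 1-E[f(\xi_1)^2]\ge\mu\Big(\frac{2\theta}3-\frac{\theta^3}{15}\Big).$$
Thus $c^2\ge\mu^2-\tau^2/3$, and the claim follows. $\square$

**Lemma 5.2** *Take disjoint sets of indices, not necessarily covering all indices. Let $\mathcal G$ consist of the pairs $(i,j)$, including those with $i=j$, that lie in a common set. If $q_{ij}\ge0$ on $\mathcal G$ and $\sum_{\mathcal G}q_{ij}X_{ij}\ge\frac12$, then $\operatorname{opt}(Q)\ge0.63691$.*

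**Proof.** Give each set an independent uniform sign. Let $z_i$ be the sign of the set containing $i$, or zero if there is none. Then
$$\operatorname{opt}(Q)\ge E[z^TQz]=\sum_{\mathcal G}q_{ij}.\tag{5.3}$$

Next let $\theta=1/5$. With $z$ independent of $\xi$, put $x_i=\operatorname{sign}(\xi_i)$ if $|\xi_i|>\theta$, and $x_i=z_i$ otherwise. The mixed terms in $x^TQx$ have mean zero, so (5.1) gives
$$\operatorname{opt}(Q)\ge\mu^2\exp(-\theta^2)+\sum_{\mathcal G}q_{ij}\Gamma(X_{ij}).\tag{5.4}$$
Here $\Gamma(t)$ is the probability that two $t$-correlated standard Gaussians both lie in $[-\theta,\theta]$. Its Hermite expansion contains only even powers of $t$, with nonnegative coefficients. Hence $\Gamma$ is convex on $[-1,1]$.

We use its tangent at $t=\pi/4$. Jensen's inequality, applied to the density on the square $[-\theta,\theta]^2$, gives
$$\Gamma(t)\ge\frac{2\theta^2}{\pi\sqrt{1-t^2}}\exp\Big(-\frac{\theta^2}{3(1-t^2)}\Big)=0.03973\ldots.$$
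The derivative of the bivariate normal distribution function with respect to the correlation is the density. Therefore
$$\gamma:=\Gamma'(t)=\frac{\exp(-\frac{\theta^2}{1+t})-\exp(-\frac{\theta^2}{1-t})}{\pi\sqrt{1-t^2}}=0.0760\ldots.$$
Consequently $\Gamma(u)\ge\gamma u-A$ on $[-1,1]$, where $A=\gamma\pi/4-0.0397\in(0,0.021)$.

Substituting in (5.4) and using (5.3), we get
$$(1+A)\operatorname{opt}(Q)\ge\mu^2\exp(-\theta^2)+\frac\gamma2=\mu^2\big(\exp(-\theta^2)+0.0397+A\big).$$
Since $\exp(-\theta^2)>0.96078$, it follows that $\operatorname{opt}(Q)\ge\mu^2(1+0.00048/1.021)>0.63691$. $\square$

The source of this gain can be seen without numerics. For small $\theta$ one needs $2/\pi>\sqrt{1-\pi^2/16}$. This is the strict arithmetic–geometric mean inequality $4/\pi^2+\pi^2/16>1$.

**Corollary 5.1** *If $Q\succeq0$ and its graph of negative entries is bipartite, then $v(QP)\ge0.63691\,v(R)$. For 3-colourable graphs the worst-case ratio is $2/\pi$.*

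**Proof.** As in Section 2 we may take $\mathcal F=\{e\}$. Let $\mathcal G$ come from the two nonnegative groups, and obtain $X'$ from $X$ by changing the signs in one group. Then
$$2\sum_{\mathcal G}q_{ij}X_{ij}=\langle Q,X\rangle+\langle Q,X'\rangle\ge1,$$
so Lemma 5.2 applies. The second claim is Theorem 4.1. $\square$

**Proof of Theorem 2.1(b):**

A witness of type $(2,0)$ is a Gram matrix of plane vectors. After sign changes they all lie in the upper half-plane. Splitting them between its two quadrants gives two nonnegative groups, so Corollary 5.1 applies.

A witness of type $(1,1)$ has the form $aa^T-bb^T$ with $|a_i|\ne|b_i|$ for all $i$. Let $I=\{i:|a_i|>|b_i|\}$, and let $J$ be its complement. Change signs so that $a_i>0$ on $I$ and $b_i>0$ on $J$. Then $I$ is a nonnegative group and $J$ is a nonpositive group.

If $\operatorname{tr}Q\ge0.04$, Lemma 5.1 gives $\operatorname{opt}(Q)>0.637$. Otherwise (5.2) gives $\sum_{J\times J}q_{ij}X_{ij}\le0.08$. The triangle inequality for the seminorm defined by $Q\circ X\succeq0$ then yields
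$$\sum_{I\times I}q_{ij}X_{ij}\ge(1-\sqrt{0.08})^2>\tfrac12 ,$$
and Lemma 5.2 applies to the single set $I$.

It remains to bound $\rho(2,0)$ from above. Let $t=0.739085\ldots$ solve $t=\cos t$. In (4.1) take $k=2$, $B=\frac12(T_t/t-P_1)$ and $C=0$. Then $N=T_t/t$, and by convexity $V$ is at most the average over $f\in\{f_1,f_2\}$ of
$$\tfrac12\|P_1f\|^2+\tfrac1{2t}\langle f,T_tf\rangle.\tag{5.5}$$

Let $\chi=\operatorname{sign}(x_1-\theta)$, with $\theta\in[-\infty,\infty]$, have the same mean as $f$. Borell's inequality [2], in its form for $[-1,1]$-valued functions (see [16]), states that $\langle f,T_uf\rangle\le\langle\chi,T_u\chi\rangle$ for $0\le u\le1$. Comparing first-order terms at $u=0$ also gives $\|P_1f\|^2\le\|P_1\chi\|^2=\mu^2z$, where $z=\exp(-\theta^2)$.

The function $\langle\chi,T_u\chi\rangle$ equals $1$ at $u=1$ and has derivative $\mu^2z^{1/(1+u)}/\sqrt{1-u^2}$. So (5.5) is at most
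$$\frac{\mu^2z}2+\frac1{2t}\Big(1-\mu^2\int_t^1\frac{z^{1/(1+u)}}{\sqrt{1-u^2}}\,du\Big).$$
This is convex in $z\in[0,1]$. It equals $1/(2t)$ at both endpoints, since $\arccos t=t$. Lemma 4.1 and Theorem 3.1 now give $\rho(2,0)\le1/(2t)<0.6766$. $\square$

**Proof of Theorem 2.1(c):**

After a positive diagonal scaling, a witness of type $(0,s)$ is $-U$, where $U$ is the Gram matrix of unit vectors $u_i\in\Re^s$. For every $y$,
$$y^T(U\circ U)y=\Big\|\sum_iy_iu_iu_i^T\Big\|_F^2\ge\frac1s\Big(\sum_iy_i\Big)^2 ,$$
so $U\circ U\succeq ee^T/s$. Moreover, $Q\circ U\succeq0$ has nonpositive off-diagonal entries, and $X\circ U$ is a correlation matrix. By (5.2),
$$\frac1s\le\langle Q\circ X,U\circ U\rangle=\langle Q\circ U,X\circ U\rangle\le2\operatorname{tr}Q .$$
Lemma 5.1 with $\tau=1/(2s)$ gives the lower bound.

For the upper bound we may assume that $s$ is large. In (4.1) take
$$k=s,\qquad t=1-\frac1s,\qquad B=0,\qquad C=\frac1{s-1}\Big(\frac{\mathrm{Id}-T_{-t}}{1+t}-P_1\Big).$$
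Then $c_1=0$, all $c_l\ge0$, and $N=(\mathrm{Id}-T_{-t})/(1+t)$. Also
$$C\preceq\lambda(\mathrm{Id}+T_t),\qquad\text{where }\lambda=\frac1{(s-1)(1+t)}=\frac1{2s}+O(s^{-2}).$$

Rotate so that $P_1\bar f=mx_1$ with $0\le m\le\mu$, and put $\eta=\mu-m$. Apply Lemma 4.2 to the part involving $T_t$, as in Section 4. Since $1-t^2\ge1/s$,
$$V\le m^2+\lambda(1-\|\bar f\|^2)+2\mu\lambda\sqrt s\,\eta.\tag{5.6}$$

Let $z=|\bar f-\operatorname{sign}(x_1)|$, so that $E|zx_1|=\eta$. For every $\theta>0$,
$$1-\bar f^{\,2}=2z-z^2\le\frac{2z|x_1|}\theta+\Big(1-\frac{|x_1|}\theta\Big)_+^2 .$$
Taking expectations gives $1-\|\bar f\|^2\le2\eta/\theta+\mu\theta/3$. Optimizing over $\theta$ gives $1-\|\bar f\|^2\le\sqrt{8\mu\eta/3}$.

We may assume that $V>\mu^2$. Since $C\preceq2\lambda\,\mathrm{Id}$, we have $V\le m^2+2\lambda$, and hence $\mu\eta\le2\lambda$. It follows that $m^2\le\mu^2-2\mu\eta+2\lambda\eta/\mu$. Put $\kappa=1-\lambda\sqrt s-\lambda/\mu^2=1-O(s^{-1/2})$. Then (5.6) yields
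$$V-\mu^2\le\lambda\sqrt{8\mu\eta/3}-2\mu\kappa\eta\le\frac{\lambda^2}{3\kappa}=\frac1{12s^2}+O(s^{-5/2}).$$
Lemma 4.1 and Theorem 3.1 complete the proof. $\square$

The exact values of $\rho(2,0)$, of $\rho(1,1)$, and of $\rho(0,s)$ for fixed $s\ge2$ are not determined here.

## 6 Hardness of approximation

Finally, we show that the barrier in Theorem 2.1(a) applies to all polynomial-time algorithms, under the usual complexity assumptions.

A unique game is a distribution on the edges $(u,w)$ of a bipartite graph, each edge carrying a permutation $\pi_{uw}$ of $\{1,\dots,R\}$. A labelling $\ell$ satisfies the edge if $\ell(w)=\pi_{uw}(\ell(u))$. The value of the game is the largest probability of the satisfied edges.

The Unique Games Conjecture [13] states that for every $\delta>0$ there is an $R$ for which it is $\mathcal{NP}$-hard to distinguish value at least $1-\delta$ from value at most $\delta$. A proof is given in the recent preprint [19]. We keep the statement as an explicit hypothesis, and use it only in this section.

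**Theorem 6.1** *Assume the Unique Games Conjecture, and let $r\ge1$ and $r+s\ge3$. It is $\mathcal{NP}$-hard to approximate $\operatorname{opt}(Q)$ within any constant factor greater than $2/\pi$ for matrices $Q\succeq0$ of type $(r,s)$, even if a witness is given. The same holds for matrices $Q\succeq0$ with three given nonnegative groups.*

The reduction follows the scheme of [14, 15], with (4.3) as the new ingredient. Define $V$ by (4.1) and (4.2) for functions on $\{-1,+1\}^R$, where $P_l$ now projects onto Fourier degree $l$. For a triple $f=(f_1,f_2,f_3)$ and an integer $K$, put
$$I_i(f)=\sum_{j=1}^3\ \sum_{J\ni i,\ |J|\le K}\hat f_j(J)^2 .$$

**Lemma 6.1** *For every $\epsilon>0$ there are $K$ and $\tau>0$, independent of $R$, such that $V(f)\le2/\pi+3\epsilon$ whenever $|f_j|\le1$ for all $j$ and $I_i(f)\le\tau$ for all $i$.*

**Proof.** Give triples the inner product $\frac13\sum_j\langle f_j,g_j\rangle$. Then $V$ is the quadratic form of $\sum_lA_l\otimes P_l$, where the $3\times3$ matrices $A_l$ satisfy
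$$0\preceq A_l\preceq\min\{1,(2/3)^{l-1}\}\,\mathrm{Id}.$$
In particular, $V(f)\le1$. Let $\mathcal A$ be the part of this sum with $l\le K$, and let $V_K$ be its quadratic form. Choose $K$ with $(2/3)^K\le\epsilon$, so that $V(f)\le V_K(f)+\epsilon$.

The invariance principle ([16]; see also [18, Section 11.6]) provides $\tau=\tau(K,\epsilon)>0$ with the following property. Let a multilinear polynomial have degree at most $K$, second moment at most $3$, and all influences at most $\tau$. Then its mean absolute values on the cube and on Gaussian space differ by at most $\epsilon$. This applies to each component of $\psi=\mathcal Af$, because the $A_l$ are contractions.

Extend $f$ and $\psi$ multilinearly to Gaussian space. This preserves $V_K(f)$ and the identity $\psi=\mathcal Af$. There, put $\phi_j=\operatorname{sign}(\psi_j)$. We obtain
$$V_K(f)\le\frac13\sum_jE_{\rm cube}|\psi_j|\le\langle\phi,\mathcal Af\rangle_{\rm Gauss}+\epsilon\le\frac{V_K(\phi)+V_K(f)}2+\epsilon .$$
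By (4.3), $V_K(\phi)\le2/\pi$. Hence $V_K(f)\le2/\pi+2\epsilon$. $\square$

**Proof of Theorem 6.1:**

Fix $\epsilon>0$, take $K$ and $\tau$ from Lemma 6.1, and choose $\delta<\min\{\epsilon,\epsilon\tau/(3K)\}$. Given a unique game, our variables are the values of triples $F_w$ of functions on $\{-1,+1\}^R$, one triple for each right vertex $w$. For a left vertex $u$, put
$$f_u(x)=E_{w\mid u}\big[F_w(x\circ\pi_{uw}^{-1})\big],$$
where $x\circ\pi_{uw}^{-1}$ has entry $x_i$ in position $\pi_{uw}(i)$. Let $Q\succeq0$ be the matrix of the form $E_u[V(f_u)]$.

The three components of the triples define three groups. Inside a group, the form is an average of $\frac1{9t}\langle f_{u,j},T_tf_{u,j}\rangle$ with $t=2/3$, so its coefficients are nonnegative. Each value of $f_u$ is a convex combination of variables. Hence $|Q|_1$ is bounded by a constant depending only on $R$.

Suppose that a labelling $\ell$ has value at least $1-\delta$. Let all components of $F_w$ equal $x_{\ell(w)}$. The coefficient of $x_{\ell(u)}$ in $\bar f_u$ is then the conditional probability of the satisfied edges at $u$. The first term of (4.1) and Jensen's inequality give $\operatorname{opt}(Q)\ge(1-\delta)^2$.

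Conversely, suppose that some sign assignment has value greater than $2/\pi+4\epsilon$. Since $V\le1$, we have $V(f_u)>2/\pi+3\epsilon$ with probability at least $\epsilon$ over $u$. By Lemma 6.1, each such $u$ has a label $\ell(u)$ with $I_{\ell(u)}(f_u)>\tau$. By convexity,
$$E_{w\mid u}\big[I_{\pi_{uw}(\ell(u))}(F_w)\big]>\tau .$$
As $\sum_iI_i(F_w)\le3K$, we can label $w$ at random so that each $i$ has probability at least $I_i(F_w)/(3K)$. This labelling has expected value at least $\epsilon\tau/(3K)>\delta$.

It is therefore $\mathcal{NP}$-hard to distinguish $\operatorname{opt}(Q)\ge(1-\epsilon)^2$ from $\operatorname{opt}(Q)\le2/\pi+4\epsilon$. Since $|Q|_1$ is bounded, Theorem 3.1 converts $Q$ in polynomial time to any of the types $(3,0)$, $(2,1)$ and $(1,2)$, together with a witness, and changes the optimum by at most $\epsilon$. As $\epsilon$ was arbitrary, the theorem follows. $\square$

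## References

[1] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, *SIAM Journal on Computing* 35 (2006) 787–803.

[2] C. Borell, Geometric bounds on the Ornstein–Uhlenbeck velocity process, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70 (1985) 1–13.

[3] J. Briët, F.M. de Oliveira Filho and F. Vallentin, The positive semidefinite Grothendieck problem with rank constraint, arXiv:0910.5765.

[4] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, arXiv:1412.4413.

[5] U. Feige and M. Langberg, The RPR² rounding technique for semidefinite programs, *Journal of Algorithms* 60 (2006) 1–23.

[6] U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures and Algorithms* 20 (2002) 403–440.

[7] S. Friedland and L.-H. Lim, Symmetric Grothendieck inequality, arXiv:2003.07345.

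[8] R. Frostig and S.I. Wang, A sub-constant improvement in approximating the positive semidefinite Grothendieck problem, arXiv:1408.2270.

[9] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM* 42 (1995) 1115–1145.

[10] H. Hatami, K. Hosseini and S. Lovett, Sign rank vs discrepancy, *Proceedings of the 35th Computational Complexity Conference*, 2020.

[11] S. Heilman, A lower bound for Grothendieck's constant, arXiv:2603.22616.

[12] C. Jones and G. Malavolta, The Grothendieck constant is strictly larger than Davie–Reeds' bound, arXiv:2603.30039.

[13] S. Khot, On the power of unique 2-prover 1-round games, *Proceedings of the 34th ACM Symposium on Theory of Computing* (2002) 767–775.

[14] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM Journal on Computing* 37 (2007) 319–357.

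[15] S. Khot and A. Naor, Approximate kernel clustering, *Mathematika* 55 (2009) 129–165.

[16] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Annals of Mathematics* 171 (2010) 295–341.

[17] Yu. Nesterov, Global quadratic optimization via conic relaxation, *Working Paper*, CORE, Louvain-la-Neuve, 1998.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] OpenAI, The Unique Games Theorem, *Preprint*, github.com/openai/math, September 2026.

[20] D. Xu and S. Zhang, Approximation bounds for quadratic maximization with semidefinite programming relaxation, *Preprint*, Optimization Online, 2003.

[21] S. Zhang, Quadratic maximization and semidefinite relaxation, Econometric Institute Report 9833/A, 1998; *Mathematical Programming* 87 (2000) 453–465.
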